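# The Exact Order of the Gain from Smoothing a Distribution Function with Bounded Support under Kolmogorov–Smirnov Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical distribution function (EDF) is asymptotically minimax in the Kolmogorov–Smirnov distance, even when the density is known to be smooth. We find the order of the second term of the minimax risk. Over Hölder and $L^1$-Nikolskii classes of bounded densities on $[0,1]$ with smoothness $s>0$, this risk is
$$n^{-1/2}\big\{\sqrt{\pi/2}\,\log 2-\Theta(n^{-1/(4s+2)})\big\}.$$
A single estimator attains this order for every $s$. At no continuous distribution does its risk exceed that of the EDF by more than $n^{-10}$.

The construction also gives a randomized confidence band whose half-width never exceeds that of Kolmogorov's band. Its coverage is at least the nominal level minus $n^{-10}$ for every distribution on $[0,1]$. Over the classes above, it is narrower by a relative amount of order $n^{-1/(4s+2)}$ with high probability. At levels of 90% and above, no band valid over a Hölder ball can achieve a uniformly larger order of reduction in expected width. Sharp constants are not obtained.

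**Keywords:** Nonparametric estimation, Second-order minimaxity, Deficiency, Adaptive confidence band, Bernstein polynomial.

## Introduction

The accuracy of an estimated cumulative distribution function (CDF) is classically measured by the Kolmogorov–Smirnov (KS) distance. Dvoretzky, Kiefer and Wolfowitz [1] proved that the EDF is asymptotically minimax for this loss. It remains so under shape and smoothness restrictions [2, 3]. Smooth estimators can match it to first order [4], and smooth confidence bands can be based on Kolmogorov's critical value [5]. Any uniform benefit of smoothing must therefore appear in the second-order term.

For squared error, this term is well understood. Reiss [6] and Falk [7] computed the deficiency of the EDF relative to kernel estimators, that is, the number of extra observations it needs to match them. Golubev and Levit [8] found the second-order minimax integrated squared error, and Efromovich [9] treated adaptation. For a density of smoothness $s$, the relative gain has order $n^{-1/(2s+1)}$. Recent work on restricted supports also uses squared error [10–12].

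In particular, Mansouri, Rastin and Mombeni [12] obtain a relative gain of order $n^{-1/3}$ with a beta kernel estimator. They then simulate from the estimated CDF, and suggest that this can help in any estimation problem. That suggestion calls for a worst-case criterion. The KS distance is a natural one, because it is the largest error in the expectation of a function of total variation one. To our knowledge, the published literature does not give the second-order minimax risk for this loss.

In this paper, we show that the optimal relative gain under KS loss has order
$$r_n=n^{-1/(4s+2)},$$
the square root of the gain under squared error. For a CDF with two bounded derivatives, the setting of [12], the EDF wastes on the order of $n^{5/6}$ observations, compared with $n^{2/3}$ under squared error. The lower bound applies to all estimators.

We also show that this order can be attained without knowing whether the distribution is smooth. The gain can moreover be certified from the data and subtracted from Kolmogorov's critical value. This contrasts with density estimation, where valid confidence intervals cannot adapt to unknown smoothness [13].

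The square root has a familiar source. The maximum of Brownian motion over a grid of mesh $h$ falls short of the true maximum by order $\sqrt h$ [14]. Our estimator uses this effect while staying in a narrow tube around the EDF, in the spirit of limited translation rules [15] and of [4]. Its resolution is chosen by the exponential mechanism [16], whose stability has been used before for inference after selection [17].

Throughout, $\|\cdot\|$ is the supremum norm on $[0,1]$, $\|\cdot\|_I$ is that on $I$, and $\operatorname{osc}_I g=\sup_I g-\inf_I g$. For a Brownian bridge $B$, put
$$K(x)=P(\|B\|\le x)=1-2\sum_{i\ge1}(-1)^{i-1}e^{-2i^2x^2},\qquad \mu=E\|B\|=\sqrt{\pi/2}\,\log2 .$$
The density $K'$ is bounded, continuous and positive on $(0,\infty)$. Constants $C$ may change from line to line.

## Materials and Methods

### A clipped Bernstein estimator for a CDF with compact support

Let $X_1,\dots,X_n$ be independent with CDF $F$ on $[0,1]$, and let $F_n$ be their EDF. For continuous $F$, let $K_n$ and $\mu_n$ be the CDF and mean of $\sqrt n\|F_n-F\|$. They do not depend on $F$. By the Komlós–Major–Tusnády (KMT) theorem [18],
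$$\sup_x|K_n(x)-K(x)|+|\mu_n-\mu|=O(n^{-1/2}\log n)=o(r_n).\tag{1}$$

We use two classes of CDFs, for $s,L>0$.

**The Nikolskii class $\mathcal N(s,L)$.** The density satisfies $f\le L$ and $\int_0^{1-kt}|\Delta_t^kf|\le Lt^s$ for $0<t<1/k$. Here $k=\lfloor s\rfloor+1$ and $\Delta_t^k$ is the $k$th difference.

**The Hölder class $\mathcal H(s,L)$.** The density satisfies $\|f-1\|_{C^s}\le L$. For integer $s$, this norm is the sum of the supremum norms of the derivatives of orders $0,\dots,s$.

Each $\mathcal H(s,L)$ is contained in some $\mathcal N(s,L')$. The latter classes are much larger: for $s=1$ they contain densities of bounded variation.

Fix a range $[x_0,x_1]$ of critical values, with $0<x_0\le0.4$ and $x_1\ge2$. A *candidate* is a pair $c=(m,N)$, where $m\ge1$ is an integer and $N$ is a power of two. Divide $[0,1]$ into $N$ closed cells of equal length. On each cell $I$, define two operators:

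- $Qg$ is the polynomial of degree at most $m$ interpolating $g$ at $m+1$ equally spaced points.
- $\mathcal Bg$ is the Bernstein polynomial of $g$ of degree $M$. Its values are convex combinations of the values of $g$ at $M+1$ equally spaced *nodes*.

On the unit interval, $\|\mathcal Bg-g\|\le\|g''\|/(8M)$. Hence there is $C_m\ge1$ such that
$$\|Qg-\mathcal BQg\|_I\le C_mM^{-1}\operatorname{osc}_Ig.\tag{2}$$
The degree $M=M_m\ge2C_m$ will be fixed in Lemma 3. Put $S=\mathcal B+Q-\mathcal BQ$ and
$$\gamma=\gamma_c=M^{-2/3}N^{-1/2},\qquad
\hat F_c=\operatorname{median}\Big\{F_n-\frac{3\gamma}{\sqrt n},\ SF_n,\ F_n+\frac{3\gamma}{\sqrt n}\Big\}.\tag{3}$$

Let $q_I(g)$ be the distance in $\|\cdot\|_I$ from $g$ to the polynomials of degree at most $m$. Since $S$ reproduces these polynomials, Eq. (2) gives
$$\|Sg-g\|_I\le3q_I(g).\tag{4}$$

### Choosing the resolution

Split the sample into parts of sizes $n'=\lfloor n/2\rfloor$ and $n''=n-n'$, with EDFs $F^{(1)}$ and $F^{(2)}$. The process
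$$\alpha'=\sqrt{n'n''/n}\,(F^{(1)}-F^{(2)})$$
is observable and has the same covariance as $\alpha=\sqrt n(F_n-F)$. Let $p_I$ and $\hat p_I$ be the increments of $F$ and $F_n$ between the endpoints of $I$. With $\phi(z)=(1-z/\gamma)_+$, define
$$D_c=\frac1N\sum_I\big\{\phi(q_I(\alpha'))-\phi(q_I(\sqrt nF_n))\big\},$$
$$T_c=\min\Big\{3,\ \max\Big(\frac{3MD_c}{\kappa_m},\ \frac{N\max_I\hat p_I}{2m}\Big)\Big\}.\tag{5}$$
Here, for a standard Brownian motion $W$,
$$\kappa_m=\tfrac12\big(1-e^{-M^{-4/3}/(12m)}\big)\,P\big(\operatorname{osc}_{[0,6m]}W\le M^{-2/3}\big)>0.$$

We use the candidates with $\log^{10}n\le N\le n/\log^{10}n$ and $n\ge n_m$. The threshold $n_m\ge e^m$ depends only on $m,x_0,x_1$. It is chosen so that, for $n\ge n_m$, the statements made "for large $n$" in Lemma 3, Lemma 4(a, b) and the proof of Theorem 1(i, ii) hold for order $m$. There are at most $2\log^2n$ such candidates.

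Add the candidate $0$, with $\hat F_0=F_n$ and $\gamma_0=0$. Set
$$V_0=n^{-1},\qquad V_c=\gamma_c\,n^{-(T_c-1)_+}\ \ (c\ne0),\qquad w_c=\frac{V_c^{\log n}}{\sum_{c'}V_{c'}^{\log n}}.\tag{6}$$
Draw $\hat c$ with probabilities $w_c$. The *clipped Bernstein estimator* (CBE) is $\hat F=\hat F_{\hat c}$, and its *certified gain* is $\hat\gamma=\gamma_{\hat c}$. Neither depends on $s$ or $L$.

### Asymptotic properties of the CBE

We use Anderson's inequality in the following form [19, 20]. If $Z$ has a symmetric log-concave law and $q$ is a seminorm, then $P(q(Z+b)\le x)\le P(q(Z)\le x)$ for every shift $b$.

The first lemma is used in both the upper and the lower bound.

**Lemma 1 (Near-maxima).** Let $U=[u_1,u_2]\subset[0,1]$ have length at most $1/2$, possibly zero, and put $\omega=\operatorname{osc}_UB$. Let $\zeta\ge0$ be a function of the increments of $B$ on $U$ and of variables independent of $B$. Then, for $x\ge x_0$,
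$$P\big(\zeta>0,\ \max_U|B|\ge x-\zeta,\ \|B\|\le x+\zeta\big)\le C\,E\big[\zeta(\zeta+\omega)^2+\omega^4\mathbf 1\{\zeta>0\}\big],\tag{7}$$
where $C$ depends only on $x_0$. Moreover,
$$E\big[\zeta\,\mathbf 1\{\max_U|B|=\|B\|\}\big]\le8E[\zeta\omega^2].\tag{8}$$

**Proof.** By symmetry, it suffices to treat maxima of $B$ and multiply by two. Condition on the increments on $U$ and on the independent variables. A bridge of duration $a$ from $y_1$ to $y_2$ stays below $y\ge\max(y_1,y_2)$ with probability
$$1-e^{-2(y-y_1)(y-y_2)/a}\le2(y-y_1)(y-y_2)/a.\tag{9}$$
The path on $[u_2,1]$ followed by the path on $[0,u_1]$ is, up to translation, a bridge of duration at least $1/2$. Both of its endpoints lie within $\omega$ of $\max_UB$. So Eq. (9) gives Eq. (8).

For Eq. (7), Markov's inequality handles the cases $\zeta>x_0/4$ and $\omega>x_0/4$. Assume that neither occurs. Put $a=u_1$ and $b=1-u_2$. By time reversal we may assume $a\le b$, so that $b\ge1/4$.

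Conditionally, $B(u_1)$ is normal, with mean at most $\omega$ in absolute value and variance $ab/(a+b)\in[a/2,a]$. The event confines $B(u_1)$ to an interval of length $2\zeta$ contained in $[x/2,\infty)$. This is impossible if $a=0$. Otherwise it has probability at most $C\zeta a^{-1/2}e^{-x^2/(32a)}$.

Given also $B(u_1)$, the two outer paths are independent bridges. Each must stay below $x+\zeta$, and each has an endpoint within $2\zeta+\omega$ of that level. Applying Eq. (9) twice, the conditional probability of the whole event is at most
$$C\zeta(\zeta+\omega)^2x^2a^{-3/2}e^{-x^2/(32a)}\le C\zeta(\zeta+\omega)^2/x_0.\qquad\blacksquare$$

The next lemma is a form of an inequality of Kuelbs, Li and Linde [21].

**Lemma 2 (Shifted balls).** Let $q$ be a continuous seminorm on $C[0,1]$ with $q(g)\le\sigma\|g'\|_{L^2}$ for absolutely continuous $g$. Then, for $b\in C[0,1]$ and $a>0$,
$$P(q(B+b)\le a)\le e^{-(q(b)-a)_+^2/(2\sigma^2)}P(q(B)\le a).$$

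**Proof.** By the Hahn–Banach theorem and monotone convergence, we may assume that $q$ is the largest modulus of finitely many linear functionals. Then $q(B+b)$ has the law of $|A\xi+v|_\infty$, where $\xi$ is a standard normal vector, $|v|_\infty=q(b)$ and $|Az|_\infty\le\sigma|z|$.

Suppose that $G=\{z:|Az+v|_\infty\le a\}$ is nonempty, and let $z^*$ be its point of least norm. Then $\sigma|z^*|\ge q(b)-a$, and $\langle z-z^*,z^*\rangle\ge0$ on $G$. A change of variables gives
$$P(\xi\in G)\le e^{-|z^*|^2/2}P(\xi\in G-z^*).$$
Anderson's inequality completes the proof. $\blacksquare$

Write $X_i=F^{-1}(U_i)$ with independent uniform $U_i$. Let $Z_0$ be $\sqrt n$ times the KS statistic of the $U_i$. Then $Z_0$ has CDF $K_n$, and $\|\alpha\|\le Z_0$.

Apply the KMT theorem independently to the two parts of the sample. For large $n$, it gives Brownian bridges $B,B'$ and an event $\Omega_0$ of probability at least $1-n^{-13}$ on which
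$$\|\alpha-B\circ F\|,\quad\|\alpha'-B'\circ F\|,\quad\big|Z_0-\|B\|\big|\ \le\ \delta:=Cn^{-1/2}\log n.\tag{10}$$
Also $\delta\le\gamma_c/2$ for $c\ne0$ and large $n$. For $c\neq0$, put $Z_c=\sqrt n\|\hat F_c-F\|+\gamma_c$. By Eq. (3),
$$Z_c\le Z_0+4\gamma_c.\tag{11}$$

Call a cell *rough* if $\sqrt n\,q_I(F)>2\gamma$. Call $c$ *regular* if $p_I\le6m/N$ for all $I$ and at most $N/M$ cells are rough. For $I=[t,t']$, let $U_I=[F(t),F(t')]$ and $\omega_I=\operatorname{osc}_{U_I}B$. For each $k\ge1$, $E\omega_I^k$ is at most a constant multiple of $p_I^{k/2}$.

**Lemma 3 (Gain at a fixed resolution).** Let $k_0=\min_{[x_0,x_1+1]}K'$. The degree $M_m$ can be chosen so that, for large $n$, every $F$, every regular $c$ and every $x\in[x_0,x_1]$,
$$P(\Omega_0,\ \|B\|\le x+\gamma,\ Z_c>x)\le k_0\gamma/40.$$

**Proof.** On this event, $\|\alpha\|\le x+2\gamma$ and $\sqrt n|\hat F_c-F|(t)>x-\gamma$ at some point $t$ of a cell $I$. By Eq. (3), this forces both
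$$|\alpha(t)|>x-4\gamma\qquad\text{and}\qquad\sqrt n|SF_n-F|(t)>x-\gamma.$$
If $I$ is not rough and $\omega_I\le M\gamma/C_m$, then Eqs. (2), (4) and (10) give
$$\sqrt n\|SF_n-F\|_I\le\max_{\text{nodes of }I}|B\circ F|+8\gamma.$$
Hence one of the following holds:

- Some node satisfies $|B\circ F|>x-9\gamma$.
- Some cell that is rough, or has $\omega_I>M\gamma/C_m$, satisfies $\max_{U_I}|B|>x-5\gamma$.

In the first case, apply Eq. (7) at each node with $\zeta=9\gamma$. The total probability is at most $CNM\gamma^3=CM^{-1/3}\gamma$.

In the second case, apply Eq. (7) to $U_I$, with $\zeta=5\gamma$ if $I$ is rough or $\omega_I>M\gamma/C_m$, and $\zeta=0$ otherwise. The total probability is at most
$$C\,\frac NM\,\frac\gamma N+C\gamma\sum_I\frac{E\omega_I^4}{(M\gamma)^2}+C\sum_IE\omega_I^4\le CM^{-2/3}\gamma+\frac CN .$$
These constants depend on $m$ and $x_0$ but not on $M$. For large $n$ we have $N\ge M^2$, so $1/N\le M^{-1/3}\gamma$. It remains to take $M$ large. $\blacksquare$

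Let $\bar T_c$ be defined by Eq. (5) with $\hat p_I$ replaced by $p_I$ and $D_c$ replaced by
$$\bar D_c=\frac1N\sum_IE\big[\phi(q_I(B\circ F))-\phi(q_I(B\circ F+\sqrt nF))\big].$$

**Lemma 4 (The selection statistic).** For large $n$, statements (a) and (b) hold for every $F$.

(a) If $\bar T_c<3$, then $c$ is regular.

(b) $P(\Omega_0,\ |T_c-\bar T_c|>\log^{-3}n)\le n^{-13}$.

(c) For each $s,L$ there is $a>0$ such that, for all large $n$, some candidate has $\gamma_c\ge ar_n$ and $\bar T_c\le1/2$ throughout $\mathcal N(s,L)$.

**Proof.** (a) The hypothesis gives $p_I\le6m/N$ and $\bar D_c\le\kappa_m/M$. Each summand of $\bar D_c$ is nonnegative by Anderson's inequality.

For a rough cell, apply Lemma 2 with $q(g)=q_I(g\circ F)$, $b(u)=\sqrt n\,u$ and $\sigma^2=p_I$. Since $\phi(z)=\gamma^{-1}\int_0^\gamma\mathbf 1\{z\le a\}\,da$ and $q(B)\le\omega_I/2$, the summand is at least
$$\tfrac12\big(1-e^{-\gamma^2/(2p_I)}\big)P(\omega_I\le\gamma)\ge\kappa_m.$$
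The last step uses scaling and $P(\omega_I\le\gamma)\ge P(\operatorname{osc}_{U_I}W\le\gamma)$. This is again Anderson's inequality, because $W$ is a bridge plus an independent linear function. So at most $N/M$ cells are rough.

(b) On $\Omega_0$, replacing $\alpha,\alpha'$ by $B\circ F,B'\circ F$ changes $D_c$ by at most $2\delta/\gamma=O(\log^{-4}n)$. The resulting variable has mean $\bar D_c$ and is a difference of two averages. Adding an absolutely continuous $g$ to the bridge changes either average by at most
$$\frac1{N\gamma}\sum_I\sqrt{p_I}\,\|g'\|_{L^2(U_I)}\le M^{2/3}N^{-1/2}\|g'\|_{L^2}.$$
By Gaussian concentration [22], the deviation from $\bar D_c$ is $O(\sqrt{\log n/N})$ outside an event of probability $n^{-14}$.

With the same exceptional probability, Bernstein's inequality gives
$$\max_I\big|\sqrt{N\hat p_I}-\sqrt{Np_I}\big|=O(\sqrt{N\log n/n}).$$
Both errors are $O(\log^{-4}n)$. Because of the truncation at 3, $T_c$ is Lipschitz in $D_c$ and $\max_I\sqrt{N\hat p_I}$. This proves (b).

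(c) Fix $m\ge\max(L,\lfloor s\rfloor+1)$. Then $Np_I/(2m)\le1/2$. By the Jackson inequality for splines [23, Chapter 7], $f$ is within $CN^{-s}$ in $L^1$ of a function that is a polynomial of degree at most $\lfloor s\rfloor$ on each cell. Integrating on each cell gives $\sum_Iq_I(F)\le CN^{-s}$. Hence
$$\bar D_c\le\frac{\sqrt n}{N\gamma}\sum_Iq_I(F)\le C\sqrt n\,N^{-s-1/2}.$$
Take $N$ to be the first power of two above a sufficiently large multiple of $n^{1/(2s+1)}$. $\blacksquare$

## Results and Discussion

### The gain of the CBE

**Theorem 1 (Validity and adaptation).** For every $n$ and every CDF $F$ on $[0,1]$:

(i) $P\big(\sqrt n\|\hat F-F\|\le x-\hat\gamma\big)\ge K_n(x)-n^{-10}$ for all $x\in[x_0,x_1]$.

(ii) $\sqrt n\,E\|\hat F-F\|\le\mu_n-E\hat\gamma+n^{-10}$.

Furthermore:

(iii) For each $s,L>0$ there is $a>0$ such that, for all large $n$, $P(\hat\gamma\ge ar_n)\ge1-1/n$ for every $F\in\mathcal N(s,L)$.

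**Proof.** If $0$ is the only candidate, (i) and (ii) are immediate. We may therefore assume that $n$ is large.

Let $\Omega$ be the part of $\Omega_0$ on which $|T_c-\bar T_c|\le\log^{-3}n$ for all $c\neq0$. Then $P(\Omega)\ge1-n^{-12}$. Define nonrandom weights $\bar w_c$ by Eq. (6), with $\bar T_c$ in place of $T_c$. On $\Omega$ we have $|\log(w_c/\bar w_c)|\le2/\log n$, so
$$\bar w_c/2\le w_c\le2\bar w_c.$$
If $c\ne0$ is not regular, then $\bar T_c=3$ by Lemma 4(a), and hence $\bar w_c\le n^{-\log n}$.

Put $Z=\sqrt n\|\hat F-F\|+\hat\gamma$. Since $Z\le Z_0$ when $\hat c=0$,
$$P(\Omega,Z\le x)-P(\Omega,Z_0\le x)\ge\sum_{c\ne0}\bar w_c\,d_c(x),\tag{12}$$
where
$$d_c(x)=\tfrac12P(\Omega,Z_c\le x<Z_0)-2P(\Omega,Z_0\le x<Z_c).$$

Let $c$ be regular and $x\in[x_0,x_1]$. Put $\Delta(x)=K(x+\gamma)-K(x+\gamma/2)$, which is at least $k_0\gamma/2$. By Eq. (10) and Lemma 3, the first probability in $d_c(x)$ is at least $\Delta(x)-k_0\gamma/40-n^{-12}$. The second is at most $k_0\gamma/40$. Therefore
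$$d_c(x)\ge\Delta(x)/4>0.$$
For the other candidates, $d_c\ge-2$. Eq. (12) now gives (i).

For (ii), integrate Eq. (12) over $x>0$. Note that $K(0.4)+1-K(2)<0.0035$. For regular $c$ and large $n$, the integral of $d_c$ over $[x_0,x_1]$ is thus at least $\gamma/10$. By Eq. (11), its integral over the remaining $x$ is at least
$$-8\gamma\,P\big(Z_0\notin[x_0,x_1-4\gamma]\big)\ge-0.04\gamma.$$
So $\int d_c\ge0$ for regular $c$, while $\int d_c\ge-8$ for all $c$. Off $\Omega$ we have $Z\le Z_0+4$. It follows that $EZ\le\mu_n+n^{-10}$.

For (iii), let $c^*$ be the candidate in Lemma 4(c). On $\Omega$, $V_{c^*}=\gamma_{c^*}$. Every candidate with $\gamma_c\le e^{-2}\gamma_{c^*}$, including $0$, then has $w_c\le n^{-2}$. A union bound completes the proof. $\blacksquare$

**Remark 1 (A nonrandomized CDF).** By convexity, (ii) also holds for the nonrandomized estimator $\sum_cw_c\hat F_c$. Taking the running supremum of either estimator and truncating it to $[0,1]$ does not increase its KS error. This gives a proper CDF, from which one can simulate by inversion as in [12].

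### A lower bound for all estimators and bands

**Theorem 2 (Lower bound).** Let $s,L>0$. For all large $n$, the following hold for every estimator $\tilde F$, randomized or not.

(i) $\displaystyle\sup_{F\in\mathcal H(s,L)}\sqrt n\,E\|\tilde F-F\|\ge\mu-Cr_n$.

(ii) Fix $x\ge1.22$, and let $\tilde x\ge0$ be any statistic. If
$$P(\sqrt n\|\tilde F-F\|\le\tilde x)\ge K(x)-r_n\quad\text{for all }F\in\mathcal H(s,L),$$
then $\sup_{F\in\mathcal H(s,L)}E\tilde x\ge x-Cr_n$.

The constant $C$ and the threshold for $n$ depend only on $s$, $L$ and, in (ii), $x$.

**Proof.** We construct a prior whose posterior fluctuates almost like a Brownian bridge at all scales above $1/N$.

*Step 1. The prior.* Let $N=2^J$ be within a factor of two of $\eta n^{1/(2s+1)}$, where $\eta>0$ is small. Thus $N^{-1/2}\le Cr_n$. For each dyadic interval $\lambda$ of length $2^{-j}$, $0\le j<J$, give its left half the fraction
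$$u_\lambda=\tfrac12+a_jv_\lambda,\qquad a_j=\sqrt{N/n}\,(2^j/N)^{1/6},$$
of its mass. The $v_\lambda$ are independent, with density proportional to $(1-v^2)^4$ on $[-1,1]$.

This defines a histogram density $h$ on $N$ cells, with CDF $H$ and dyadic masses $p_\lambda$. Since $\sum_ja_j\le C\sqrt{N/n}\to0$, we have $\|h-1\|\le C\sqrt{N/n}$.

Let $\psi$ be an even $C^\infty$ density supported on $[-1,1]$, and put $\psi_N=N\psi(N\cdot)$. Draw $Y_i$ from $h$, add independent noise with density $\psi_N$, and reflect the result into $[0,1]$ to obtain $X_i$. The density $f$ of $X_i$ is the convolution of $\psi_N$ with the even 2-periodic extension of $h$. Thus
$$\|f-1\|_{C^s}\le CN^s\sqrt{N/n}\le L$$
when $\eta$ is small. Also $F-\mathrm{id}=\mathcal A(H-\mathrm{id})$, where $\mathcal A$ convolves the odd 2-periodic extension with $\psi_N$. The operator $\mathcal A$ is a contraction in the supremum norm.

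We reveal the $Y_i$, the noise and any randomization to the statistician. Given these data, the $u_\lambda$ are independent, each with a binomial likelihood.

*Step 2. Expansion of the error.* Let $n_\lambda$ be the number of $Y_i$ in $\lambda$. Let $G$ be the event that $|2^jn_\lambda/n-1|\le1/10$ at all levels $j\le J$. By Bernstein's inequality, $P(G)\ge1-n^{-2}$. We work on $G$.

Let $\bar H$ be the CDF of the empirical histogram of the $Y_i$. Put $\bar p_\lambda=n_\lambda/n$, and let $\hat u_\lambda$ be the observed fraction in the left half of $\lambda$. Define
$$\sigma_\lambda^2=\hat u_\lambda(1-\hat u_\lambda)/n_\lambda,\qquad z_\lambda=(u_\lambda-\hat u_\lambda)/\sigma_\lambda.$$
Let $e_\lambda$ be the tent function on $\bar H(\lambda)$ that peaks at the image of the midpoint of $\lambda$, with height $\{\bar p_\lambda\hat u_\lambda(1-\hat u_\lambda)\}^{1/2}\le2^{-j/2}$. Successive linear interpolation of $H\circ\bar H^{-1}$ gives the identity
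$$\sqrt n(H-\bar H)=\sum_\lambda(p_\lambda/\bar p_\lambda)\,z_\lambda\,e_\lambda\circ\bar H.$$

Outside an event of joint probability $n^{-2}$, Bernstein's inequality gives $|z_\lambda|\le C\sqrt{\log n}$ and $|p_\lambda/\bar p_\lambda-1|\le C\sqrt{2^j\log n/n}$ for all $\lambda$. Tents of the same level do not overlap. With $\mathcal Lg=\mathcal A(g\circ\bar H)$, we obtain
$$\sqrt n(F-\tilde F)=\mathcal L\Big(\sum_\lambda z_\lambda e_\lambda\Big)+b+R,\tag{13}$$
where $b$ depends only on the data. The remainder satisfies $\|R\|\le Cn^{-1/2}\log^2n$ outside the exceptional event, and $\|R\|\le C\sqrt n$ everywhere on $G$.

*Step 3. Each coefficient is nearly normal.* Let $\pi_\lambda$ be the posterior density of $z_\lambda$. Omitting the subscript $\lambda$,
$$-(\log\pi)''=\hat u(1-\hat u)\Big\{\frac{\hat u}{u^2}+\frac{1-\hat u}{(1-u)^2}\Big\}+\frac{\sigma^2}{a_j^2}\,\frac{8(1+v^2)}{(1-v^2)^2}.$$
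The first term is at least $1/5$ and equals $1+O(|u-\hat u|)$. In the second, $\sigma^2/a_j^2\le C(2^j/N)^{2/3}$, and the last factor is square integrable under the prior.

Put $\xi(z)=z+(\log\pi_\lambda)'(z)$, and let $m_\lambda$ be its posterior mean. Let $\varepsilon_\lambda$ be the total variation distance from $\pi_\lambda$ to the normal law with mean $m_\lambda$ and variance one. Pinsker's inequality and the Gaussian logarithmic Sobolev inequality [22], followed by the Brascamp–Lieb inequality [24], give
$$\varepsilon_\lambda^2\le\tfrac14\int(\xi-m_\lambda)^2\pi_\lambda\le\tfrac54\int(\xi')^2\pi_\lambda.$$
Since $E[(u-\hat u)^2\mathbf 1_G]\le C2^j/n$, averaging over the data yields
$$E[\varepsilon_\lambda\mathbf 1_G]\le C\big\{(2^j/N)^{2/3}+(2^j/n)^{1/2}\big\}.\tag{14}$$

*Step 4. Removing the estimator.* Fix the data, and let $B$ be a new Brownian bridge. By Lévy's construction, its linear interpolation at the points $\bar H(i/N)$ is $B_J=\sum_\lambda g_\lambda e_\lambda$. The $g_\lambda$ are independent standard normal variables, and $g_\lambda$ depends only on the increments of $B$ on $\bar H(\lambda)$.

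With $\varphi$ the standard normal density, put
$$\nu_\lambda(z)=\min\{\varphi(z),\ \pi_\lambda(m_\lambda+z),\ \pi_\lambda(m_\lambda-z)\}.$$
This function is even and log-concave, with mass at least $1-2\varepsilon_\lambda$. It is a common mixture component of the laws of $z_\lambda-m_\lambda$ and $g_\lambda$. Using independent uniform variables, set $\chi_\lambda=1$ with probability $\nu_\lambda(g_\lambda)/\varphi(g_\lambda)$, and $\chi_\lambda=0$ otherwise.

In the posterior, condition on which coordinates come from the common component and on the values of all the others. Anderson's inequality then shows that $\|\mathcal L(\sum z_\lambda e_\lambda)+b\|$ is stochastically at least
$$Z^*=\Big\|\mathcal L\Big(\sum_\lambda\chi_\lambda g_\lambda e_\lambda\Big)\Big\|.$$

*Step 5. Comparison with $\|B\|$.* For $\lambda$ of level $j\le J$, let $U_\lambda$ be the image under $\bar H$ of $\lambda$ and its adjacent dyadic intervals of the same level. Put $\omega_\lambda=\operatorname{osc}_{U_\lambda}B$ and
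$$\zeta_\lambda=\begin{cases}2(J+1-j)^2\,2^{-j/2}(1-\chi_\lambda)|g_\lambda|,&j<J,\\ 4\omega_\lambda,&j=J.\end{cases}$$

Let $\tau$ maximize $|B|$, and put $t=\bar H^{-1}(\tau)$. The operator $\mathcal A$ averages over distances at most $1/N$. So $|\mathcal LB_J(t)-B(\tau)|\le2\omega_\lambda$ for the level-$J$ cell $\lambda$ containing $t$. This also holds in the end cells, since $B(0)=B(1)=0$.

The deleted terms of level $j<J$ change the value at $t$ by at most $2^{-j/2}\max(1-\chi_\lambda)|g_\lambda|$. Here the maximum is over $\lambda$ of that level with $\tau\in U_\lambda$. Since $\sum_{i\ge1}1/(2i^2)<1$,
$$\|B\|-Z^*\le\max\{\zeta_\lambda:\tau\in U_\lambda\}.$$
In particular, $Z^*\le y<\|B\|$ implies the event in Eq. (7), at height $y$, for some $\lambda$.

Fix $\vartheta$ with $\max\{3/4,1/(2s+1)\}<\vartheta<1$. For $j<J$, Hölder's inequality and $P(\chi_\lambda=0)\le2\varepsilon_\lambda$ bound the right sides of Eqs. (7) and (8) by
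$$C(J+1-j)^6\,2^{-3j/2}\varepsilon_\lambda^\vartheta.$$
For $j\le2$, where $U_\lambda$ may be too long for Lemma 1, the same quantity bounds $P(\zeta_\lambda>0)$ and $E\zeta_\lambda$ directly. For $j=J$, the bound is $CN^{-3/2}$. Summing over $\lambda$,
$$EZ^*\ge\mu-\Gamma,\qquad P(Z^*\le y)\le K(y)+\Gamma\quad(y\ge0.4),\tag{15}$$
where
$$\Gamma=CN^{-1/2}+C\sum_{\lambda:\,j<J}(J+1-j)^62^{-3j/2}\varepsilon_\lambda^\vartheta.$$
By Eq. (14), Jensen's inequality and the choice of $\vartheta$,
$$E[\Gamma\mathbf 1_G]\le CN^{-1/2}\Big\{1+\sum_{i\ge1}(i+1)^62^{-i(2\vartheta/3-1/2)}\Big\}+Cn^{-\vartheta/2}\log^6n\le Cr_n.$$

*Step 6. Conclusion.* Eqs. (13) and (15) show that the Bayes risk, multiplied by $\sqrt n$, is at least $\mu-Cr_n$. This proves (i).

Eq. (15) holds conditionally on the data, so $y$ may depend on the data. Under the prior, therefore,
$$P(\sqrt n\|\tilde F-F\|\le\tilde x)\le E\,K(\max(\tilde x,0.4))+Cr_n.\tag{16}$$
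We claim that, for $x\ge1.22$ and $y\ge0$,
$$K(\max(y,0.4))\le K(x)+K'(x)(y-x).$$
The alternating series for $K''$ shows that $K$ is concave on $[1,\infty)$. This settles $y\ge1$, and reduces the case $y<1$ to $x=1.22$. The tangent at $1.22$ exceeds $0.29$, $0.63$ and $0.735$ at $y=0$, $0.7$ and $0.9$, respectively. On the other hand, $K(0.7)<0.29$, $K(0.9)<0.63$ and $K(1)<0.735$. The claim follows by monotonicity.

Eq. (16) and the coverage assumption now give $K'(x)(E\tilde x-x)\ge-Cr_n$ under the prior. This proves (ii). $\blacksquare$

### The minimax risk and the deficiency of the EDF

**Corollary 1 (Second-order minimax risk).** Let $\mathcal H(s,L_0)\subset\mathcal C\subset\mathcal N(s,L)$ for some $s,L_0,L>0$. There are constants $0<a<C$ such that, for large $n$,
$$\mu-Cn^{-1/(4s+2)}\le\inf_{\tilde F}\sup_{F\in\mathcal C}\sqrt n\,E\|\tilde F-F\|\le\mu-an^{-1/(4s+2)}.$$
The CBE attains the upper bound for all such classes simultaneously. The EDF needs $n+\Theta(n^{1-1/(4s+2)})$ observations to match the minimax risk at sample size $n$.

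**Proof.** The bounds follow from Theorems 1 and 2 and Eq. (1). The risk of the EDF from $k$ observations is $k^{-1/2}\{\mu+O(k^{-1/2}\log k)\}$. Comparing this with the minimax risk gives $k/n-1=\Theta(r_n)$. $\blacksquare$

The next corollary gives the second-order term in the problem of Kiefer and Wolfowitz [2], for bounded densities on $[0,1]$.

**Corollary 2 (Concave CDFs).** Let $\mathcal C$ consist of the CDFs on $[0,1]$ with a nonincreasing density bounded by $L>1$. Its minimax KS risk is $n^{-1/2}\{\mu-\Theta(n^{-1/6})\}$.

**Proof.** The upper bound follows from $\mathcal C\subset\mathcal N(1,2L)$. For the lower bound, let $F_0$ have density $1+a(1-2t)$, where $0<a<\min(1,L-1)$. If $L_0$ is small, then $F\circ F_0\in\mathcal C$ for every $F\in\mathcal H(1,L_0)$. The estimation problem and its loss are invariant under the transformation $F_0$, so Theorem 2(i) applies. $\blacksquare$

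### An application to confidence bands

Kolmogorov's band $F_n\pm x/\sqrt n$ has level $K_n(x)$. By Theorem 1, the band
$$\hat F\pm(x-\hat\gamma)/\sqrt n$$
has coverage at least $K_n(x)-n^{-10}$ for every distribution on $[0,1]$, including those with atoms. Its half-width is never larger. Over $\mathcal N(s,L)$, its half-width is smaller by order $n^{-1/2}r_n$ with high probability.

Any band is contained in one of the form $\tilde F\pm\tilde x/\sqrt n$ with the same maximal width, and $K(1.22)<0.9$. Theorem 2(ii) thus shows that this order is optimal at all levels of 90% and above. It cannot be improved even by a band that knows $s$ and is required to be valid only over a Hölder ball.

Adaptation is possible because of the clipping in Eq. (3). A band for a density must guard against a single undetectable irregularity. Here an irregular cell changes the scaled error by at most $3\gamma$, and it matters only if the error process comes close to its maximum there. It is therefore enough to verify that most cells are smooth, and this can be tested reliably.

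The results concern orders of magnitude. The constants in the construction are very conservative, and the thresholds $n_m$ lie far beyond practical sample sizes. The sharp constant in Corollary 1 and a practical calibration of the band remain open.
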